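# A Short Proof of Instrumental Variable-based Identification of Potential Outcome Types

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the joint probabilities of potential outcomes in a trial with noncompliance and binary assignment, treatment and outcome. Kawakami (2021) proved that they are identifiable, under several matrix conditions, from the assignment and a proxy with at least four values that depends on the other variables only through the potential outcome type. We give a short, self-contained proof of that theorem. Each treatment group determines a projection matrix that sorts the types by one potential outcome, and applying the two projections in turn leaves a single type. The argument needs no block inversion and never solves for the distribution of the proxy given the type. It gives a closed formula and, within the same model, requires only that two observed $4\times4$ matrices be invertible.

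## Introduction

### Practical Background

When subjects do not follow their assignment, a randomized trial measures the effect of assigning a treatment rather than the effect of receiving it. The assignment is still an instrumental variable. Alone, it generally gives only bounds on the causal effect (Balke and Pearl 1997), which covariates can narrow (Cai, Kuroki, and Sato 2007). With monotone compliance, it identifies the effect among compliers (Angrist, Imbens, and Rubin 1996). The proportions of subjects helped and harmed by treatment are harder to obtain, since even a perfect trial generally only bounds them (Tian and Pearl 2000).

### Problem Description

Let $Z\in\{z_0,z_1\}$ be the assignment, $X\in\{0,1\}$ the treatment received and $Y\in\{0,1\}$ the outcome. Let $Y_x$ be the outcome that treatment $x$ would produce. The pair $U=(Y_0,Y_1)$ is the subject's *potential outcome type*. We also observe a covariate $W$, a proxy of $U$, which takes at least four values. The problem is to recover the distribution of $U$ from that of $(X,Y,Z,W)$.

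### Theoretical Background

Kawakami (2021) solved this problem without assuming monotonicity. That proof inverts an unobserved $4\times4$ matrix blockwise by Schur complements and eliminates terms to reach four matrix identities. It expands these into sixteen scalar equations for twelve unknown probabilities $\mathrm{pr}(w\mid u)$. Once the equations are solved, a further inversion gives the distribution of $U$.

Later work gave more proxy-based conditions, with estimators, for observational studies (Shingaki and Kuroki 2021), experiments (Shingaki and Kuroki 2023) and trials with noncompliance (Kawakami, Shingaki, and Kuroki 2023). Shahn and Madigan (2025) use a covariate in a different way, assuming it independent of $Y_1$ given $Y_0$. We rely on none of these results. Our detailed comparison is with the original proof, and we know of no shorter one in the literature.

We borrow a familiar device, which is to multiply one observed matrix by the inverse of another. Hu (2008) and Kuroki and Pearl (2014) diagonalize such a product, which requires distinct eigenvalues. Miao, Geng, and Tchetgen Tchetgen (2018) use such a product to obtain causal effects without recovering $\mathrm{pr}(w\mid u)$. In the present problem the products have eigenvalues $0,0,1,1$, so neither determines the types alone. Our observation is that they are projections, and that multiplying the two together isolates a type.

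## Preliminaries

For a type $u\in\{0,1\}^2$, write $u(x)$ for the value it gives to $Y_x$. The types $u_1,\dots,u_4$ of Kawakami (2021) are $(0,0),(0,1),(1,0),(1,1)$. We take $\mathrm{pr}(x)>0$ and $\mathrm{pr}(u)>0$, so that the conditional probabilities in the matrices below are defined.

We assume *consistency*: $Y=Y_x$ whenever $X=x$. The *proxy model* is the graphical model in Fig. 2(b) of Kawakami (2021). All we need from it is the factorization

$$
\mathrm{pr}(y,z,w\mid x)=\sum_u \mathrm{pr}(y\mid x,u)\,\mathrm{pr}(z\mid x,u)\,\mathrm{pr}(w\mid u)\,\mathrm{pr}(u\mid x). \tag{1}
$$

Given consistency, (1) holds whenever $W$ is independent of $(X,Z)$ given $U$. A quantity is *identifiable* if the distribution of $(X,Y,Z,W)$ determines it, so that it can be estimated consistently.

## Main Result

### Identification

Fix three values $w_1,w_2,w_3$ of $W$, and put

$$
a_u=\begin{pmatrix}1\\ \mathrm{pr}(w_1\mid u)\\ \mathrm{pr}(w_2\mid u)\\ \mathrm{pr}(w_3\mid u)\end{pmatrix},\quad
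m=\begin{pmatrix}1\\ \mathrm{pr}(w_1)\\ \mathrm{pr}(w_2)\\ \mathrm{pr}(w_3)\end{pmatrix},\quad
D_{xy}=\begin{pmatrix}
\mathrm{pr}(y\mid x)&\mathrm{pr}(y,z_0\mid x)\\
\mathrm{pr}(y,w_1\mid x)&\mathrm{pr}(y,w_1,z_0\mid x)\\
\mathrm{pr}(y,w_2\mid x)&\mathrm{pr}(y,w_2,z_0\mid x)\\
\mathrm{pr}(y,w_3\mid x)&\mathrm{pr}(y,w_3,z_0\mid x)
\end{pmatrix}.
$$

The vectors $a_u$ are unobserved, while $m$ and $D_{xy}$ are observed.

The following notation serves to state the original theorem and plays no part in our argument. Let $Q_x=D_{x0}$ and $P_x=D_{x0}+D_{x1}$. Their upper $2\times2$ blocks are $Q_{1,x}$ and $P_{1,x}$, and their lower blocks are $Q_{2,x}$ and $P_{2,x}$. Let $A_0^T=(a_{00},a_{01},a_{10},a_{11})$ and $A_1^T=(a_{00},a_{10},a_{01},a_{11})$. The two diagonal $2\times2$ blocks of $A_x^T$ are $A_{11,x}$ and $A_{22,x}$.

**Theorem 1 (Kawakami 2021).** *Let $Z$ be an instrumental variable for $(X,Y)$, and let the proxy model hold. Assume that*

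*(i) $A_{11,x}$, $A_{22,x}$, $A_x$, $Q_{1,x}$ and $P_{1,x}-Q_{1,x}$ are invertible for $x=0,1$;*

*(ii) the second columns of $Q_{2,x}Q_{1,x}^{-1}$ and $(P_{2,x}-Q_{2,x})(P_{1,x}-Q_{1,x})^{-1}$ for $x=0$ differ from those for $x=1$;*

*(iii) $Y_{x,z,w}=Y_x$ and $X_{z,w}=X_z$ for all $x,z,w$.*

*Then $\mathrm{pr}(u)$ is identifiable for each of the four types $u$.*

We prove it in the following stronger and explicit form. Here $O$ is the $4\times2$ zero matrix and $e=(1,0,0,0)^T$.

**Theorem 2.** *Assume consistency and (1). Suppose that*

*(a) the four vectors $a_u$ are linearly independent, and*

*(b) each $D_{xy}$ has rank two.*

*Then $G_x=(D_{x0},D_{x1})$ is invertible for $x=0,1$. With*

$$
\Pi_{x0}=(D_{x0},O)\,G_x^{-1},\qquad \Pi_{x1}=(O,D_{x1})\,G_x^{-1},
$$

*we have, for all $y,y'\in\{0,1\}$,*

$$
\mathrm{pr}(Y_0=y,\;Y_1=y')=e^T\,\Pi_{0y}\,\Pi_{1y'}\,m. \tag{2}
$$

Both theorems are proved in the Appendix. The idea is that $m$ is a sum of four terms, one for each type, and $\Pi_{xy}$ deletes the terms whose type has $Y_x\neq y$.

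A single projection therefore gives the causal effect,

$$
\mathrm{pr}(Y_x=y)=e^T\Pi_{xy}m .
$$

This special case is the formula of Miao, Geng, and Tchetgen Tchetgen (2018), with the pair $(Y,Z)$ as their second proxy. The first column of $P_x$ equals $\sum_u\mathrm{pr}(u\mid x)a_u$, so using it in place of $m$ in (2) gives $\mathrm{pr}(u\mid x)$. Hence the probability of necessity and the probability of sufficiency are identifiable as well.

### Some Remarks

The remarks below are not needed for the proofs.

First, the matrix $\Pi_{x0}$ already occurs at the start of Kawakami's proof, written in terms of the unobserved $A_x$, in the identity $\Pi_{x0}P_x=Q_x$. Since $P_x$ has only two columns, this identity does not determine $\Pi_{x0}$. The original proof continues with block elimination, which shows in coordinates that $a_u$ lies in the column space of $D_{x,u(x)}$. But a projection fixes its image, so $\Pi_{x0}Q_x=Q_x$ holds too. This supplies the two missing columns and makes $\Pi_{x0}$ an observed matrix.

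Second, within the model, (a) and (b) together are equivalent to the observable condition $\det G_0\det G_1\neq0$. One direction is part of Theorem 2. Conversely, suppose both matrices are invertible. Then (b) is immediate, and (a) holds because the columns of $G_0$ are combinations of the four $a_u$, by (3) in the Appendix.

Third, condition (ii) of Theorem 1 follows from condition (i). Let $s$ be the second column of $Q_{2,x}Q_{1,x}^{-1}$. Then $(0,1,s^T)^T=Q_xQ_{1,x}^{-1}(0,1)^T$ lies in the column space of $D_{x0}$. The same reasoning applies to $P_x-Q_x=D_{x1}$. If (ii) failed, the column spaces of some $D_{0y}$ and $D_{1y'}$ would share a nonzero vector with first coordinate $0$. By the Appendix, they share only the multiples of $a_{yy'}$, whose first coordinate is $1$.

Finally, the argument is not tied to binary variables. Let $X,Y,Z,W$ take finitely many values, let $U=(Y_x)_x$, and assume consistency, (1) and $\mathrm{pr}(x)>0$. Let $\mathcal U$ be the set of types of positive probability. Use the full arrays

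$$
a_u=(\mathrm{pr}(w\mid u))_w,\qquad m=(\mathrm{pr}(w))_w,\qquad D_{xy}=(\mathrm{pr}(y,z,w\mid x))_{w,z}.
$$

Suppose that the $a_u$ with $u\in\mathcal U$ are linearly independent, and that the rank of each $D_{xy}$ equals the number of $u\in\mathcal U$ with $u(x)=y$. Then the columns of $D_{xy}$ span the same space as those $a_u$. For each $x$, these column spaces decompose the span of all the $a_u$ as a direct sum, so the data determine the corresponding projections. Applying one projection for each $x$ to $m$ leaves $\mathrm{pr}(u)a_u$, or $0$ if $u\notin\mathcal U$, and the coordinates of this vector sum to $\mathrm{pr}(u)$. Under these rank assumptions, this gives the multivalued and monotone extensions that Kawakami (2021) mentions without proof.

## Discussion

The identification result is Kawakami's. This paper adds a direct proof and formula (2), and shows that condition (ii) and the invertibility of the $2\times2$ blocks can be dispensed with. The instrument supplies a second observed direction in each cell $(x,y)$, which is enough to span the plane of the two types in that cell. The rest is elementary linear algebra.

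The conditional independence required of the proxy remains a strong assumption, and a nonzero determinant does not verify it. We have also not studied finite samples, where a plug-in estimate may be unstable if $G_0$ or $G_1$ is nearly singular.

## Appendix: Proof of Theorems 1 and 2

**Proof of Theorem 2.** By consistency, $\mathrm{pr}(y\mid x,u)$ is $1$ if $u(x)=y$ and $0$ otherwise. So (1) and its marginal sums over $w$ and $z$ give the first identity below. The second is the law of total probability.

$$
D_{xy}=\sum_{u:\,u(x)=y}a_u\,\big(\mathrm{pr}(u\mid x),\ \mathrm{pr}(z_0,u\mid x)\big),
\qquad
m=\sum_u\mathrm{pr}(u)\,a_u. \tag{3}
$$

Let $L_{xy}$ be the plane spanned by the two vectors $a_u$ with $u(x)=y$. By (a), $\mathbb R^4=L_{x0}\oplus L_{x1}$. The two columns of $D_{xy}$ lie in $L_{xy}$ by (3), and so form a basis of it by (b). Hence $G_x$ is invertible.

By its definition, $\Pi_{xy}$ fixes the columns of $D_{xy}$ and annihilates those of $D_{x,1-y}$. It is therefore the identity on $L_{xy}$ and zero on $L_{x,1-y}$; that is,

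$$
\Pi_{xy}\,a_u=\begin{cases}a_u&\text{if }u(x)=y,\\ 0&\text{otherwise.}\end{cases}
$$

Apply $\Pi_{1y'}$ and then $\Pi_{0y}$ to the sum for $m$ in (3). Only the term with $u=(y,y')$ survives:

$$
\Pi_{0y}\Pi_{1y'}\,m=\mathrm{pr}(Y_0=y,\,Y_1=y')\;a_{yy'}.
$$

Taking first coordinates gives (2). $\square$

**Proof of Theorem 1.** The invertibility of $A_x$ is (a). The matrices $Q_{1,x}$ and $P_{1,x}-Q_{1,x}$ are the upper blocks of $D_{x0}$ and $D_{x1}$, so their invertibility gives (b). Thus (2) holds. Its right-hand side is a function of observed probabilities that is continuous at their true values. It therefore determines $\mathrm{pr}(u)$, and substituting sample proportions gives a consistent estimator. $\square$
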